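# Gaussian Latent-variable DAGs with Unique Maximum Likelihood Estimates Are DAG Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Fitting a Gaussian causal model with latent variables can be cast as training a sparse linear neural network. In this article, we determine when this problem is well posed, for arbitrary acyclic latent structure. With unconstrained noise variances, the maximum likelihood estimate is unique for every sample covariance matrix if and only if the model coincides with the model of a DAG on the visible variables. The same condition is equivalent to continuity of the estimate, to the existence of a convex reformulation, and to the existence of a rational formula. With positive variances, these equivalences hold when the confounders are wide enough, in particular for all semi-Markovian graphs, and the characterization of rational and of smooth estimates holds for every graph. For bow-free mixed graphs we give a polynomial-time test. Every graph that fails it has an open set of data on which gradient flow, from an open set of initial values, cannot approach the optimum.

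## 1 Introduction

A fully observed Gaussian Bayesian network is fitted by regressing each variable on its parents. The resulting maximum likelihood estimate (MLE) is unique, is a rational function of the data, and solves a convex problem. In causal inference, however, some variables are usually latent, and the model is a margin of such a network.

Saremi (2023) studies these margins through pre-marginalized DAGs (pmDAGs). That article poses the problem of finding their MLE and recasts parameter-optimization as the training of a feed-forward linear network. It assumes that the MLE exists, and its identifiability procedure assumes that the optimizer finds it. The duality invites optimism, since dense linear networks have no spurious local minima under the squared loss (Baldi and Hornik, 1989; Kawaguchi, 2016). Sparse ones can have spurious valleys (Lin et al., 2020). So one would like to know for which graphs the optimization is well posed.

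The existing answers are examples and sufficient conditions. Drton and Richardson (2004) showed that a seemingly unrelated regression on four variables can have a multimodal likelihood. Drton et al. (2009) gave a local algorithm for bow-free mixed graphs. Zwiernik et al. (2017) found a region of concavity for linear covariance models. Améndola et al. (2023) related Gaussian models with a rational MLE to a partial differential equation and left their classification open. The closest result in form is that of Evans (2023): a discrete latent-variable model equals a DAG model exactly when it has no inequality constraints. To our knowledge, the Gaussian latent-variable models with a unique MLE have not been characterized.

The first contribution of this article is such a characterization (Theorem 6). **Uniqueness for all data holds only when the latent variables are observationally redundant.** The latent variables may have parents and be arbitrarily many, and no identifiability is assumed. In particular, outside the DAG models, no change of architecture or parameterization can make the likelihood problem convex for all data. The theorem covers all graphs when the noise variances are unconstrained. When they must be positive, we prove it for wide pmDAGs, and we prove its statements about rational and smooth estimates for all graphs.

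The second contribution concerns local search. For bow-free mixed graphs, a simple elimination procedure decides whether the model is a DAG model. If it is not, the loss has a spurious valley for an open set of data (Theorem 16).

Three known ideas enter the proofs. The first is the factorization of a model over districts (Tian and Pearl, 2002). The second is the fixed-point argument that Chebyshev sets are suns (Vlasov, 1961; see Bauschke et al., 2009, for Bregman distances). We apply it to the fibers of the MLE, which are the logarithmic Voronoi cells of Alexandr and Hoşten (2024). The third is the use of singular error covariances to make a likelihood unbounded (Drton et al., 2019). The new step is to play the last two against each other. Uniqueness forces the fibers to extend to singular data, and the latent structure forbids most singular data from lying there.

### 1.1 Outline

§2 We define the graphs and their Gaussian models.

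§3 We state the problem and the main theorem.

§4 We show that uniqueness is stable under two graph operations.

§5 We describe the fibers of a unique MLE.

§6 We prove the main theorem.

§7 We turn to local search and bow-free graphs.

§8 We conclude with what remains open.

## 2 Preliminaries

We write $\mathrm{PD}$ for the cone of positive definite matrices indexed by the visible variables, and $\mathbb R^A$ for the vectors supported on a set $A$. The $v$-th coordinate of $z$ is $z(v)$. The standard basis vectors are $e_i$, and $E_{ij}=e_ie_j^\top+e_je_i^\top$. Symmetric matrices carry the trace inner product. For $\Sigma\in\mathrm{PD}$ we write $K=\Sigma^{-1}$.

### 2.1 Graphical Definitions

**Definition 1 (lvDAG, wide pmDAG)** *An* lvDAG *is a DAG $G$ whose nodes are split into a visible set $V$, with $n=|V|$, and a latent set $L$. It is a* pmDAG *if the latent nodes have no parents. A pmDAG is* wide *if, whenever a latent node has child set $F$, at least $|F|-1$ latent nodes are parents of every node of $F$.*

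Every semi-Markovian graph, in which each latent node is a root with at most two children, is wide. Latent nodes without a visible descendant have no effect, and we always discard them.

A node $x$ *feeds* a visible node $v\ne x$ if some directed path from $x$ to $v$ has only latent interior nodes. Two visible nodes are *siblings* if one latent node feeds both. The connected components of this relation are the *districts*. Each latent node feeds nodes of exactly one district, and $L_C$ denotes the latent nodes that feed the district $C$. A visible node without parents is an *input*. Each input is a district by itself, and we call the other districts *active*.

**Definition 2 (deletion, restriction)** *For a childless visible node $h$, the graph $G-h$ is obtained by deleting $h$. For a district $C$, the graph $G_C$ has nodes $V\cup L_C$ and keeps exactly the edges of $G$ that point into $C\cup L_C$.*

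Both operations preserve wideness, and the remaining inputs stay inputs.

### 2.2 Probabilistic Definitions

Each edge has a real weight. Each node is the weighted sum of its parents plus its own noise, whose variance is $\omega_x$. This is the indeterministic Gaussian model of Saremi (2023). Eliminating the latent nodes gives the visible covariance

$$\Sigma=(I-\Lambda)^{-1}\Psi(I-\Lambda)^{-\top},\qquad \Psi=\operatorname{diag}(\omega_V)+T\operatorname{diag}(\omega_L)T^\top. \tag{1}$$

Here $\Lambda_{vu}$ (for visible $u$) and $T_{vx}$ (for latent $x$) are the sums of the weight products of the paths by which $u$ and $x$ feed $v$.

**Definition 3 (models)** *The* proper model *$\mathcal P(G)$ is the closure in $\mathrm{PD}$ of the matrices (1) with all $\omega_x>0$. The* free-variance model *$\mathcal F(G)$ is the closure in $\mathrm{PD}$ of the positive definite matrices (1) with arbitrary real $\omega_x$.*

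Both models contain the positive diagonal matrices. Both are invariant under $\Sigma\mapsto J\Sigma J$ for invertible diagonal $J$.

**Remark 4** The free-variance model is the one fitted in structural equation modeling when negative variance estimates are not excluded. It includes the usual model of an acyclic mixed graph, in which $\Psi$ is any positive definite matrix supported on the diagonal and the bidirected edges. To see this, replace each bidirected edge by a latent parent of its two ends. We write $\mathcal F(H)$ for this model of a mixed graph $H$.

### 2.3 Gaussian DAG Models

For a DAG $D$ on $V$ without latent nodes, the two models agree. We denote them by $\mathcal M(D)$ and call this set a *DAG model*. Let $\mathrm{fa}(v)$ consist of $v$ and its parents. The precision matrices of $\mathcal M(D)$ are uniquely written as

$$K=\sum_v z_vz_v^\top,\qquad z_v\in\mathbb R^{\mathrm{fa}(v)},\quad z_v(v)>0. \tag{2}$$

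Thus $\mathcal M(D)$ is a closed connected submanifold of $\mathrm{PD}$, of dimension $n$ plus the number of edges.

## 3 Problem Definition

For a sample covariance matrix $S$, the negative log-likelihood is, up to constants,

$$\ell_S(\Sigma)=\log\det\Sigma+\operatorname{tr}(\Sigma^{-1}S).$$

For $S\in\mathrm{PD}$, its unique minimizer on $\mathrm{PD}$ is $S$, and its sublevel sets are compact, locally uniformly in $S$. Hence it attains its minimum on every nonempty closed $M\subseteq\mathrm{PD}$.

**Definition 5 (determinate model)** *An* MLE *is a minimizer of $\ell_S$ on $M$. The model $M$ is* determinate *if every $S\in\mathrm{PD}$ has exactly one MLE, which we then denote by $\pi(S)$.*

By compactness, $\pi$ is continuous. Taking closures in Definition 3 loses nothing: a model in which every $S$ has an MLE is already closed.

**Theorem 6** *Let $G$ be an lvDAG and let $M$ be $\mathcal P(G)$ or $\mathcal F(G)$. Consider the following statements.*

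*(i) $M=\mathcal M(D)$ for a DAG $D$ on $V$.*

*(ii) A rational function of $S$ gives an MLE for all $S$ outside an algebraic hypersurface.*

*(iii) An MLE can be chosen as a $C^\infty$ function of $S\in\mathrm{PD}$.*

*(iv) Any two points of $M$ are joined by a path in $M$ along which every $\ell_S$, $S\in\mathrm{PD}$, is convex.*

*(v) An MLE can be chosen as a continuous function of $S\in\mathrm{PD}$.*

*(vi) $M$ is determinate.*

*Statements (i)–(iii) are always equivalent. All six are equivalent if $M=\mathcal F(G)$, or if $G$ is a wide pmDAG.*

Statement (iv) holds whenever the loss becomes convex after a reparameterization, or geodesically convex for a Riemannian metric, chosen independently of the data. The substance of the theorem is the implication (vi) ⇒ (i).

**Remark 7** The canonical loss in Saremi (2023) is the reverse Kullback-Leibler divergence, which agrees with the likelihood criterion only when $S\in M$. Indeed, optimizing the scale shows that a common minimizer satisfies $\operatorname{tr}(\Sigma^{-1}S)=n=\operatorname{tr}(S^{-1}\Sigma)$, and this forces $\Sigma=S$. Our results concern the likelihood.

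## 4 Stability of Determinate Models

Until Theorem 14, $M(G)$ denotes either $\mathcal F(G)$ throughout, or $\mathcal P(G)$ throughout with all graphs wide.

**Lemma 8 (deletion)** *Let $h$ be a childless visible node. The margins of $M(G)$ on $V\setminus\{h\}$ lie in $M(G-h)$, and $\Sigma'\oplus1\in M(G)$ for every $\Sigma'\in M(G-h)$. The MLEs for $S'\oplus1$ are the matrices $\Sigma'\oplus1$ with $\Sigma'$ an MLE for $S'$. In particular, if $M(G)$ is determinate, so is $M(G-h)$.*

**Proof** The first two claims follow by ignoring $h$ and by setting its incoming weights to zero. Let $\beta$ and $\sigma^2$ be the regression vector and residual variance of $h$ under $\Sigma$. Then

$$\ell_{S'\oplus1}(\Sigma)=\ell_{S'}(\Sigma')+\log\sigma^2+(1+\beta^\top S'\beta)/\sigma^2\ \ge\ \ell_{S'}(\Sigma')+1,$$

with equality exactly when $\beta=0$ and $\sigma^2=1$. ■

**Lemma 9 (districts)** *(a) If $M(G)$ is determinate, so is every $M(G_C)$.*

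*(b) Suppose that for each district $C$ we have $M(G_C)=\mathcal M(D_C)$, where $D_C$ has no edge into $V\setminus C$. Then the union $D$ of the $D_C$ is acyclic, and $M(G)=\mathcal M(D)$.*

**Proof** Order $V$ topologically and write $K=U^\top U$, with $U$ lower triangular and positive on the diagonal. The map $\Sigma\mapsto U$ is a homeomorphism. The matrix $\Psi$ is block diagonal over the districts. Hence the block $U_C$ of rows of $U$ indexed by $C$ depends only on the variances of $C\cup L_C$ and the weights of the edges into this set.

In these coordinates, $M(G)$ is therefore a product over the districts, and $\ell_S$ is a sum over them. The model $M(G_C)$ has the same factor for $C$, and a free variance for each other node. This proves (a).

For (b), a precision matrix of $M(G_C)$ is $U_C^\top U_C$ plus a diagonal matrix supported outside $C$. The first summand can be recovered as $K_{\cdot C}K_{CC}^{-1}K_{C\cdot}$. Applied to (2) for $D_C$, the same formula returns $\sum_{v\in C}z_vz_v^\top$. So these two families of summands coincide.

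It follows that the precision matrices of $M(G)$ are exactly the matrices $Z^\top Z$, where $Z$ has a positive diagonal and rows $z_v\in\mathbb R^{\mathrm{fa}_D(v)}$. In particular, every such $Z$ is invertible. A directed cycle in $D$ would allow a singular $Z$, so $D$ is acyclic. ■

## 5 Fibers of the Estimator

**Lemma 10 (fibers)** *Let $M$ be closed and determinate. For every $\Sigma\in M$ there is a convex cone $N_\Sigma$ such that $\pi^{-1}(\Sigma)=(\Sigma+N_\Sigma)\cap\mathrm{PD}$.*

**Proof** The fiber contains $\Sigma$. It is convex and closed in $\mathrm{PD}$, because $\ell_S$ is affine in $S$. It suffices to show that the segment from $\Sigma$ to any $S$ in the fiber can be prolonged within the fiber.

Take a closed ball in $\mathrm{PD}$ around $S$. For small $\varepsilon>0$, the continuous map $S'\mapsto S+\varepsilon(S-\pi(S'))$ sends this ball to itself. By Brouwer's theorem it has a fixed point $S'$. Then $S$ is a convex combination of $S'$ and $\pi(S')$, so $\pi(S')=\pi(S)=\Sigma$. Thus $S'=S+\varepsilon(S-\Sigma)$ lies in the fiber. ■

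Call a vector $z\neq0$ *attainable* in $M$ if $\inf_M\ell_S=-\infty$ for every $S\succeq0$ with $Sz=0$. For determinate $M$ we have the following obstruction:

$$S\succeq0\ \text{ and }\ S\in\Sigma+N_\Sigma\quad\Longrightarrow\quad Sz\ne0\ \text{ for every attainable }z. \tag{3}$$

Indeed, $\Sigma$ is optimal for $\Sigma+t(S-\Sigma)$ when $t<1$. Letting $t\to1$ shows that $\ell_S$ is bounded below on $M$.

In a DAG model, every $z\in\mathbb R^{\mathrm{fa}(v)}$ with $z(v)\ne0$ is attainable: let $z_v$ in (2) be a large multiple of $z$. By Lemma 8, a vector attainable in $M(G-h)$, extended by zero, is attainable in $M(G)$. The next lemma shows that a district supplies many more attainable vectors. It is the only place where free variances or wideness are needed.

**Lemma 11 (attainability)** *Suppose that $G$ has exactly one active district and no isolated node. Let $H$ be the set of childless visible nodes. Then every $z$ with $z(h)\ne0$ for all $h\in H$ is attainable in $M(G)$.*

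**Proof** See Appendix A. ■

We now read a graph off the fiber over the identity. In a determinate model, call distinct $i,j\in V$ *separated* if $E_{ij}\in N_I$, and *linked* otherwise.

**Lemma 12 (links)** *Let $M(G)$ be determinate. Then $N_I$ is the linear span of the $E_{ij}$ with $i,j$ separated. Deleting a childless node does not change the links among the other nodes. In a DAG model, linked means adjacent.*

**Proof** Comparing $I$ with the other diagonal matrices shows that every $N\in N_I$ has zero diagonal. By uniqueness, $\pi(JSJ)=J\pi(S)J$ for diagonal sign matrices $J$. Averaging $JNJ$ over those with $J_{ii}=J_{jj}$ gives $N_{ij}E_{ij}\in N_I$. Changing the sign of $i$ gives $-N_{ij}E_{ij}\in N_I$. This proves the first claim.

The second claim follows from Lemma 8. For the third, $I+\tfrac12E_{ij}$ lies in the DAG model if $i,j$ are adjacent. Otherwise all its regressions on parents vanish, and its MLE is $I$. ■

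## 6 Characterization of Determinate Models

The following lemma finds the last node of the DAG that we seek.

**Lemma 13 (a node linked to all others)** *Let $G$ and $H$ be as in Lemma 11, and let $M(G)$ be determinate. Suppose that $M(G-h)$ is a DAG model for every $h\in H$. Then some $h\in H$ is linked to every other visible node.*

**Proof** Suppose not. Consider the graph on $V$ whose edges are the separated pairs. Every node of $H$ lies in a component with at least two nodes.

*Case 1: $H$ lies in one component.* Let $A$ be the adjacency matrix of this component, padded with zeros. Let $\rho>0$ be its largest eigenvalue and $z$ its Perron vector. Then $S=I-A/\rho$ is positive semidefinite, lies in $I+N_I$, and satisfies $Sz=0$. The vector $z$ is positive on $H$, so it is attainable. This contradicts (3).

*Case 2: there are $h_1,h_2\in H$ in different components.* Choose $u_i$ separated from $h_i$. Both of $u_1,h_1$ are linked to both of $u_2,h_2$. Put

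$$\Delta=E_{u_1h_2}+E_{u_2h_1}-E_{h_1h_2},\qquad S_\varepsilon=I+\varepsilon\Delta,\qquad \Sigma_\varepsilon=\pi(S_\varepsilon)=I+\delta_\varepsilon .$$

We will use the expansion, valid for $N$ with zero diagonal,

$$\ell_{I+N}(I+\delta)-\ell_{I+N}(I)=-\operatorname{tr}(N\delta)+\tfrac12\operatorname{tr}\delta^2+\operatorname{tr}(N\delta^2)+O(\|\delta\|^3). \tag{4}$$

First we show that $\delta_\varepsilon=\varepsilon\Delta+o(\varepsilon)$ as $\varepsilon\downarrow0$. Near the identity, $\ell_S(\Sigma)-\ell_S(S)=(\tfrac12+o(1))\|\Sigma-S\|^2$. Comparison with $I\in M(G)$ therefore shows that $W_\varepsilon=(S_\varepsilon-\Sigma_\varepsilon)/\varepsilon$ is bounded. Let $W$ be a limit point.

For small fixed $s>0$, Lemma 10 gives $\pi(\Sigma_\varepsilon+sW_\varepsilon)=\Sigma_\varepsilon$. By continuity, $W\in N_I$. Lemma 12 then gives $-sW\in N_I$ and $\operatorname{tr}(W\Delta)=0$. With $N=-sW$ and $\delta=\delta_\varepsilon$, the left side of (4) is nonnegative. Along the subsequence, the right side is $-s\varepsilon\|W\|^2+o(\varepsilon)$. Hence $W=0$.

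Next we bound two entries of $\delta_\varepsilon$. By sign symmetry, under $\Sigma_\varepsilon$ each variable other than the four chosen ones is independent of all the rest. The margin without $h_2$ lies in a DAG model in which $u_1$ and $h_1$ are non-adjacent, by Lemma 12. So they are independent either marginally or given $u_2$. Thus $(\delta_\varepsilon)_{u_1h_1}$ is zero or equals

$$(\delta_\varepsilon)_{u_1u_2}(\delta_\varepsilon)_{u_2h_1}/(\Sigma_\varepsilon)_{u_2u_2}=o(\varepsilon^2).$$

Likewise $(\delta_\varepsilon)_{u_2h_2}=o(\varepsilon^2)$.

Finally take $N=\tfrac9{10}(E_{u_1h_1}+E_{u_2h_2})\in N_I$. Then $I+N\in\mathrm{PD}$, so its MLE is $I$. But $\tfrac12\operatorname{tr}\Delta^2=3$ and $\operatorname{tr}(N\Delta^2)=-\tfrac{18}5$. Hence (4) at $\delta_\varepsilon$ equals $-\tfrac35\varepsilon^2+o(\varepsilon^2)$, which is negative for small $\varepsilon$. This is a contradiction. ■

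**Theorem 14** *If $M(G)$ is determinate, then $M(G)=\mathcal M(D)$ for a DAG $D$ with no edge into an input of $G$.*

**Proof** We use induction on $n$ plus the number of visible nodes that are not inputs. The empty graph is trivial, and an isolated node is removed by Lemma 8. If there are at least two active districts, the induction hypothesis applies to each $G_C$, and Lemma 9 gives the result.

So let $G$ be as in Lemma 11, and write $M=M(G)$. By Lemma 8 and induction, $M(G-h)=\mathcal M(D_h)$ for each $h\in H$. Lemma 13 gives $h\in H$ linked to all other nodes. Form $D$ by adding $h$ to $D_h$ with all other nodes as parents. Then $M\subseteq\mathcal M(D)$, and no edge of $D$ points into an input. It remains to prove the reverse inclusion.

*Step 1: for each $v$, every $z\in\mathbb R^{\mathrm{fa}_D(v)}$ with $z(v)\neq0$ is attainable in $M$.* For $v\ne h$, the vector is attainable in $\mathcal M(D_h)$. For $v=h$, Lemma 11 applies unless $z(h')=0$ for some other $h'\in H$.

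In that case, $M(G-h'-h)$ is a DAG model by induction. Add $h$ to its DAG with all other nodes as parents, and call the result $D^*$. Then $\mathcal M(D_{h'})\subseteq\mathcal M(D^*)$. By Lemma 12, the two DAGs have the same adjacencies. Their models are closed connected manifolds of the same dimension, so they are equal. Hence $z$ is attainable in $M(G-h')=\mathcal M(D^*)$, and therefore in $M$.

*Step 2: $M=\mathcal M(D)$.* Suppose that $S\in\mathcal M(D)\setminus M$. Put $\Sigma=\pi(S)$ and write its inverse $K$ as in (2). Define

$$\mathcal T=\Big\{\sum_v\big(z_va_v^\top+a_vz_v^\top\big):a_v\in\mathbb R^{\mathrm{fa}(v)}\Big\}.$$

In the coordinates (2), the loss is the strictly convex function

$$\ell_{S'}=\sum_v\big(z_v^\top S'z_v-2\log z_v(v)\big). \tag{5}$$

Its derivative in the direction $(a_v)$ is $\operatorname{tr}((S'-\Sigma)Y)$, where $Y$ is the corresponding element of $\mathcal T$. So $\Sigma$ is the MLE in $\mathcal M(D)$ for $S'$ exactly when $S'-\Sigma\in\mathcal T^\perp$. Consequently, $\mathcal T^\perp\subseteq N_\Sigma$ and $S-\Sigma\notin\mathcal T^\perp$.

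Consider the positive semidefinite matrices of the form

$$\Sigma+t(S-\Sigma)+E,\qquad t\ge0,\quad E\in\mathcal T^\perp.$$

They all lie in $\Sigma+N_\Sigma$. Optimality of the scale gives $\operatorname{tr}(KS)=n$, and $K\in\mathcal T$. Hence they all have inner product $n$ with $K$, and they form a compact set. Let $S^*$ be one with the largest $t$.

The affine space $S^*+\mathcal T^\perp$ misses $\mathrm{PD}$, since otherwise $t$ could be increased. By separation, there is a nonzero $Y\succeq0$ in $\mathcal T$ with $\operatorname{tr}(YS^*)=0$. Thus $S^*Y=0$.

Represent $Y$ by vectors $a_v$, and let $v$ be the last node with $a_v\neq0$ in a topological order of $D$. Then

$$z:=Ye_v=a_v(v)\,z_v+z_v(v)\,a_v\in\mathbb R^{\mathrm{fa}(v)}.$$

This vector is nonzero: if $a_v(v)=0$ it is a nonzero multiple of $a_v$, and otherwise its $v$-th coordinate is nonzero. Since $Y\succeq0$, it follows that $z(v)=Y_{vv}>0$. By Step 1, $z$ is attainable. But $S^*z=0$, contradicting (3). ■

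**Proof of Theorem 6** By (5), statement (i) implies all the others: the problem is strictly convex in the $z_v$ and is solved by regressions.

*(iv) ⇒ (vi).* Join two distinct MLEs for $S$ by a path $K(t)$ as in (iv). Then $\ell_S$ is constant on this path. Convexity of $\ell_{S\pm\varepsilon\Delta}$ shows that $\operatorname{tr}(K(t)\Delta)$ is affine in $t$ for every symmetric $\Delta$. So $K(t)$ is affine and nonconstant. This contradicts the strict convexity of $\ell_S$ in $K$.

*(ii), (iii) or (v) ⇒ (vi).* Let $K_1\ne K_2$ be the precision matrices of two MLEs for $S$. Choose $\Delta$ with $\operatorname{tr}((K_1-K_2)\Delta)\neq0$; under (ii), also keep $S+\Delta$ off the exceptional hypersurface. Let $K(\tau)$ be the chosen optimal precision matrix for $S+\tau\Delta$.

It has a two-sided limit $K_0$ as $\tau\to0$. Under (ii), this is because it is a bounded rational function of $\tau$. Optimality gives $\tau\operatorname{tr}(K(\tau)\Delta)\le\tau\operatorname{tr}(K_i\Delta)$. Taking both signs of $\tau$ gives $\operatorname{tr}(K_0\Delta)=\operatorname{tr}(K_i\Delta)$ for $i=1,2$, a contradiction.

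*(vi) ⇒ (i)* in the two stated cases is Theorem 14.

It remains to derive (i) from (ii) or (iii) when $M=\mathcal P(G)$ and $G$ is arbitrary. We know that $M$ is determinate, so it suffices to show $\mathcal P(G)=\mathcal F(G)$. Let $\Sigma_0\in\mathrm{PD}$ have the form (1) with real variances. Add $s\ge0$ to every variance. This gives an affine ray $\Sigma_s\in\mathrm{PD}$ that lies in $M$ for large $s$. Thus $\pi(\Sigma_s)-\Sigma_s$ vanishes for large $s$. We show that it vanishes for all $s\geq0$, so that $\Sigma_0\in M$.

Under (iii), $\pi$ is semialgebraic and $C^\infty$ on an open set, and is therefore real analytic (Bochnak et al., 1998, Proposition 8.1.8). The identity theorem applies.

Under (ii), choose $\Delta$ with $\Sigma_0+\Delta$ off the exceptional hypersurface. Then $\pi(\Sigma_s+\tau\Delta)$ agrees with a rational function of $(s,\tau)$ outside a plane curve. Expand this function in powers of $\tau$. By continuity, its constant term equals $\pi(\Sigma_s)$ for all but finitely many $s$. That term is rational in $s$ and equals $\Sigma_s$ for large $s$, hence identically. Continuity covers the remaining values of $s$. ■

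**Example 1** Let three visible nodes be joined in pairs by three latent roots. The free-variance model is all of $\mathrm{PD}$. The proper model satisfies $\operatorname{tr}\Sigma\ge2\sum_{i<j}|\Sigma_{ij}|$ and has no conditional independence constraint, so it is not a DAG model. The graph is wide. Hence requiring positive variances destroys uniqueness here.

## 7 Parameter-optimization by Local Search

A *spurious valley* of a loss is a connected component of a strict sublevel set on which the infimum exceeds the global infimum (cf. Venturi et al., 2019). A continuous path with non-increasing loss, such as gradient flow, cannot leave a spurious valley.

**Corollary 15** *Let $M$ be $\mathcal F(G)$, or $\mathcal P(G)$ with $G$ wide. If $M$ is not a DAG model, then some $S$ has infinitely many MLEs, or $\ell_S$ has a non-global local minimum on $M$ for all $S$ in a nonempty open set.*

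**Proof** If the first alternative fails, Theorem 6 gives $S$ with two isolated MLEs $\Sigma_1,\Sigma_2$. Take a small closed ball around $\Sigma_2$ containing no other MLE. For $S'=(1-\varepsilon)S+\varepsilon\Sigma_1$ with small $\varepsilon>0$, the unique MLE is $\Sigma_1$. The minimum of $\ell_{S'}$ over the part of $M$ in the ball is smaller than its values on the boundary, and larger than $\ell_{S'}(\Sigma_1)$. Both strict inequalities persist near $S'$. ■

The first alternative occurs in reduced-rank regression when canonical correlations tie (Anderson, 1951). For bow-free graphs, we can always exhibit a valley.

An acyclic mixed graph $H$ is *bow-free* if each pair of nodes is joined by at most one edge. Its parameters are $\theta=(\Lambda,\Psi)$ as in Remark 4, and we write $L_S(\theta)$ for the loss. Its inputs are the nodes with no arrowhead. Deletion and restriction are as in Definition 2.

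**Elimination procedure.** Apply the following steps recursively, starting from $H$.

1. Delete the isolated nodes. Discard the graph if it is empty.
2. If there are several active districts, continue with $H_C$ for each of them.
3. Otherwise, delete a childless node that is adjacent to all other nodes, and continue. If there is no such node, stop with *failure*.

Every node that is not an input belongs, as a non-input, to just one branch. The procedure therefore runs in polynomial time.

**Theorem 16** *Let $H$ be bow-free. The procedure succeeds if and only if $\mathcal F(H)$ is a DAG model. If it fails, then $L_S$ has a spurious valley for all $S$ in a nonempty open subset of $\mathrm{PD}$.*

**Proof** See Appendix A. ■

An open set of data has positive probability under every nondegenerate Gaussian distribution, at every sample size of at least $n$. This probability may be small in large samples from the model.

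**Example 2** The front-door graph passes the test. The napkin graph, also used in the experiments of Saremi (2023), has edges $W\to R\to X\to Y$, $W\leftrightarrow X$ and $W\leftrightarrow Y$. In its restriction to the district $\{W,X,Y\}$, the childless nodes are $W$ and $Y$. Neither is adjacent to $R$, so the procedure fails. Thus the loss has spurious valleys, although the effect of $X$ on $Y$ is identifiable.

## 8 Concluding Notes

We showed that the good behavior of Gaussian DAG models characterizes them among latent-variable models. A rational or smooth MLE is possible only when the model is a DAG model. With free variances or wide confounders, the same is true of uniqueness, continuity and convexity. Since the statement is about the set of distributions, it applies to every network architecture that parameterizes that set.

Two questions remain. First, we did not prove (vi) ⇒ (i) for the proper model of a graph that is not a wide pmDAG. Lemma 11 can fail there, for instance for a single latent root with three children. Second, beyond bow-free graphs we did not classify the models that lose uniqueness without acquiring spurious local minima.

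## Appendix A. Lemmata and Theorems

**Proof of Lemma 11** Let $C$ be the active district. There is no isolated node, so $H\subseteq C$. For each node $x\notin H$, visible or latent, choose a child $c(x)$. Let $\varphi(x)\in C$ be the first visible node in the sequence $c(x),c(c(x)),\dots$

Define $y\in\mathbb R^V$ by $y=z$ on $H$, by $y=1$ on $C\setminus H$, and by $y=0$ on the inputs. Let $\Lambda^*$ have entries

$$\Lambda^*_{\varphi(v)v}=\frac{y(v)-z(v)}{y(\varphi(v))}\qquad(v\in V\setminus H),$$

and zeros elsewhere. Then $(I-\Lambda^*)^\top y=z$. For a spanning tree $\mathfrak T$ on $C$ and $\delta>0$, put

$$\Psi_\delta=\sum_{ij\in\mathfrak T}\Big(\frac{e_i}{y(i)}-\frac{e_j}{y(j)}\Big)\Big(\frac{e_i}{y(i)}-\frac{e_j}{y(j)}\Big)^{\!\top}+\delta I_C+I_{V\setminus C},$$

where $I_A$ is the identity on $A$, padded with zeros. The first sum has kernel $\mathbb Ry$ within $\mathbb R^C$. Let $\Sigma_\delta$ be given by (1) with $(\Lambda^*,\Psi_\delta)$. As $\delta\to0$,

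$$\det\Sigma_\delta\to0,\qquad \Sigma_\delta^{-1}=\frac{zz^\top}{\delta\|y\|^2}+O(1).$$

Thus $\ell_S(\Sigma_\delta)\to-\infty$ whenever $Sz=0$. It remains to choose $\mathfrak T$ so that $\Sigma_\delta\in M(G)$.

*Wide pmDAGs.* Take any spanning tree of the sibling relation on $C$. Assign each tree edge to a maximal latent child set that contains it. Such a set $F$ receives at most $|F|-1$ edges, and it is the child set of at least $|F|-1$ latent nodes. So distinct tree edges can use distinct latent nodes of unit variance, with weights $1/y(i)$ and $-1/y(j)$. Also $c=\varphi$ on $V\setminus H$, so $\Lambda^*$ is available. This realizes $\Sigma_\delta$ with positive variances.

*Free variances.* Put $\psi(x)=x$ for visible $x$ and $\psi(x)=\varphi(x)$ for latent $x$. Call an edge $x\to x'$ *crossing* if $x$ is latent and $\psi(x)\ne\psi(x')$. In that case, join $\psi(x)$ to $\psi(x')$. If a latent $x$ feeds $v$, following the path connects $\psi(x)$ to $v$. So the resulting graph on $C$ is connected. Let $\mathfrak T$ be a spanning tree of it.

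Give the edge $x\to c(x)$ weight $1$ for latent $x$, and weight $\Lambda^*_{\varphi(x)x}$ for visible $x$. Give each crossing edge $e$ weight $\mu_e/t$, and all other edges weight zero. Give each latent node variance $t$.

As $t\to\infty$, we have $\Lambda\to\Lambda^*$. The column of $T$ for a latent node $x$ is

$$e_{\psi(x)}+t^{-1}\sum_e\mu_e\,e_{\psi(\operatorname{head}e)}+O(t^{-2}).$$

The sum is over the crossing edges whose tail lies on the chosen path from $x$ to $\varphi(x)$. Therefore

$$\Psi=\operatorname{diag}(\omega_V)+t\sum_{x\in L}e_{\psi(x)}e_{\psi(x)}^\top+\sum_{e\ \mathrm{crossing}}m_e\mu_e\,E_{\psi(\operatorname{tail}e)\,\psi(\operatorname{head}e)}+O(t^{-1}),$$

where $m_e\ge1$ counts the latent nodes whose chosen path contains the tail of $e$. The free variances $\omega_V$ absorb the second term. A suitable choice of the $\mu_e$ then gives $\Psi\to\Psi_\delta$. Hence $\Sigma_\delta\in\mathcal F(G)$. ■

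**Proof of Theorem 16** Write $\theta_0=(0,I)$.

*(1) Success implies a DAG model.* We show inductively that the DAG can be chosen with no edge into an input. Step 1 is immediate, and step 2 is Lemma 9(b).

In step 3, let $h$ be the deleted node. For fixed parameters of $H-h$, the covariances of $h$ with the other nodes are linear in the $n-1$ edge parameters at $h$. This linear map is the identity at $\theta_0$, so it is invertible for a dense set of parameters. The variance of $h$ is free. Hence $\mathcal F(H)$ is obtained from the DAG model $\mathcal F(H-h)$ by adding $h$ with all other nodes as parents.

*(2) A DAG model implies success.* By Lemmata 8 and 9 and Theorem 14, every graph $H'$ that occurs has $\mathcal F(H')=\mathcal M(D')$ for some DAG $D'$. Counting parameters, $D'$ has at most as many edges as $H'$. Each edge $ij$ of $H'$ gives $I+\tfrac12E_{ij}\in\mathcal F(H')$, so it is a link. By Lemma 12, the links are therefore exactly the edges of $H'$. Lemma 13 shows that step 3 does not fail.

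*(3) Valleys lift and persist.* By the inequality in Lemma 8, a spurious valley for $H-h$ at $S$ gives one for $H$ at $S\oplus1$. Indeed, the corresponding component projects into the original valley, and both infima increase by $1$.

A valley for $H_C$ gives one for the summand of the loss belonging to $C$, because the variances outside $C$ can be moved monotonically to their optimal values. Fixing the other districts of $H$ close enough to their infima then gives a valley for $H$, by the same projection argument.

Finally, sublevel sets are compact in terms of $\Sigma$. So $L_{S'}\to L_S$ uniformly on them as $S'\to S$, and a valley persists for all nearby data. It therefore suffices to find one valley, for one $S$, in a graph at which step 3 fails.

*(4) The Hessian at $\theta_0$.* Let $S=I+N$, with $N$ supported on non-adjacent pairs. Expand

$$L_S=\log\det\Psi+\operatorname{tr}\big(\Psi^{-1}(I-\Lambda)S(I-\Lambda)^\top\big)$$

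at $\theta_0$. The constant term is $n$ and the linear term vanishes. Since the graph is bow-free, the quadratic term is

$$\tfrac12\sum_v(\Psi_{vv}-1)^2+\sum_e\rho_e^2+\sum_k\boldsymbol\rho_k^\top N\boldsymbol\rho_k. \tag{6}$$

Here $\rho_e$ is the parameter of the edge $e$. The $i$-th entry of $\boldsymbol\rho_k$ is the parameter of the edge between $i$ and $k$ if that edge has an arrowhead at $k$, and is zero otherwise.

Call the arrowhead at $k$ on an edge from $i$ *exposed* if another edge has an arrowhead at $k$ and comes from a node not adjacent to $i$. Only exposed arrowheads contribute to the last sum in (6).

*(5) Suppose that no edge has two exposed arrowheads.* Let $\tilde{\boldsymbol\rho}_k$ keep only the exposed entries of $\boldsymbol\rho_k$. Then (6) is $\sum_k\tilde{\boldsymbol\rho}_k^\top S\tilde{\boldsymbol\rho}_k$ plus positive multiples of the squares of the remaining coordinates. So $\theta_0$ is a strict local minimum for every such $S\in\mathrm{PD}$.

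Since step 3 fails, each childless node has a non-neighbor. Two childless nodes in different components of the non-adjacency graph would be joined by a bidirected edge with both arrowheads exposed. Hence all childless nodes lie in one component.

Take $A$, $\rho$ and $z$ as in Case 1 of Lemma 13, now for the non-adjacency graph. By Lemma 11, $L_{I-A/\rho}$ is unbounded below. For $t<1$ close to $1$ and $S=I-tA/\rho$, the strict local minimum $\theta_0$ is therefore not global. This gives a valley.

*(6) Suppose that $a\leftrightarrow b$ has two exposed arrowheads.* There is an edge from some $u$ into $a$, with $u$ not adjacent to $b$. There is also an edge from some $w$ into $b$, with $w$ not adjacent to $a$. These four nodes are distinct. Put $S_t=I+t(E_{ub}+E_{wa})$ for $0<t<1$.

Let $c=1$ if $u$ is a collider on a path $w,u,a$, and $c=0$ otherwise. Define $c'$ likewise for $w$ on $u,w,b$. By symmetry assume $c\ge c'$.

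The form (6) splits into blocks. It is positive definite on the variances and on the edges not contained in the four nodes. On the edges among the four nodes it is

$$\sum\rho_e^2+2t\,(\rho_{ab}\rho_{ua}+\rho_{ab}\rho_{wb}+c\,\rho_{uw}\rho_{ua}+c'\rho_{uw}\rho_{wb}).$$

The cross terms form a path on three vertices, a path on four vertices, or a four-cycle. Accordingly, the form first becomes singular at

$$t_0=1/\sqrt2,\qquad t_0=(\sqrt5-1)/2,\qquad\text{or}\qquad t_0=1/2,$$

for $(c,c')=(0,0)$, $(1,0)$ or $(1,1)$. At $t_0$ its kernel is a line on which $\rho_{ab}$ is not identically zero. For $t>t_0$ it has a negative direction.

We claim that $\theta_0$ is a strict local minimum of $L_{S_{t_0}}$. Fix the parameters of the four-node subgraph near $\theta_0$. By sign symmetry, setting the other edge parameters to zero and the other variances to one gives a critical point in those parameters. Their Hessian is positive definite. So it suffices to prove the claim for the four-node subgraph.

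There, by m-separation (Koster, 1999), $w$ and $a$ are independent marginally if $c=1$, and given $u$ if $c=0$. The analogous statement holds for $u$ and $b$. Hence the regressions of $X_a$ and $X_b$ on $(X_u,X_w)$ are

$$\alpha(X_u-c\,r_1X_w)\qquad\text{and}\qquad\beta(X_w-c'r_2X_u),$$

where $r_1$ and $r_2$ are the regression coefficients of $u$ on $w$ and of $w$ on $u$. Minimizing over the residual covariance of $(a,b)$ contributes $2+\log g(cr_1,c'r_2)$ to the loss, where

$$g(p,q)=\big(1+2t\alpha p+\alpha^2(1+p^2)\big)\big(1+2t\beta q+\beta^2(1+q^2)\big)-\big(t(\alpha+\beta)+\alpha\beta(p+q)\big)^2 .$$

After also minimizing over variance parameters of $(u,w)$, as specified below, the loss is $4+\log F$. All these partial minimizers are unique. We show that $F>1$ in a punctured neighborhood of the origin.

- *$(c,c')=(0,0)$.* Minimize over the variance of $w$ and the residual variance of $u$, and write $r=r_1$. Then $F=(1+r^2)\big(1+\tfrac12(\alpha-\beta)^2+\alpha^2\beta^2\big)$, and the claim is clear.

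- *$(c,c')=(1,0)$.* The same minimization gives $F=(1+r^2)g(r,0)$, an even polynomial. Its quadratic and quartic parts are
$$Q=r^2+\alpha^2+\beta^2+2t\alpha r-t^2(\alpha+\beta)^2,\qquad R=r^2Q-r^4+\alpha^2(r^2+\beta^2-2t\beta r).$$
At $t_0$, the form $Q$ is positive semidefinite, with kernel $r=-t\alpha$, $\beta=t^2\alpha/(1-t^2)$. On the kernel, $R=t^2(1-t^2)\alpha^4+\alpha^2\beta^2+2t^2\alpha^3\beta$, which is positive for $\alpha\ne0$.

- *$(c,c')=(1,1)$.* Give $(u,w)$ variances $se^{\pm\kappa}$ and correlation $r$, and minimize over $s$. Then $F=g(re^\kappa,re^{-\kappa})\cosh^2\kappa/(1-r^2)$. At $t_0=\tfrac12$, its quadratic part is
$$\kappa^2+\big(r+\tfrac12(\alpha+\beta)\big)^2+\tfrac12(\alpha-\beta)^2.$$
The kernel is the line $\alpha=\beta=-r=x$, $\kappa=0$. The cubic part $r\kappa(\alpha-\beta)$ vanishes on this line together with its gradient. On the line, $F=1+6x^4+O(x^6)$.

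In the last two cases, the quadratic part controls the directions transverse to the kernel, and the quartic part is positive along the kernel. This proves the claim.

Near $\theta_0$, use the diagonal entries of $K$ and its entries on edges as coordinates. To first order, $K_{ab}=-\rho_{ab}$. Changing the signs of $u$ and $b$ preserves $L_{S_t}$ and reverses $K_{ab}$.

Choose a small closed ball around $\theta_0$, and then $t>t_0$ close to $t_0$. On the boundary of the ball, $L_{S_t}>n$, by the claim and continuity. On its intersection with the hyperplane $K_{ab}=0$, we have $L_{S_t}\ge n$, because the Hessian is positive definite on that hyperplane. The minimum over the ball is less than $n$, and by symmetry it is attained in both open half-balls.

Now replace $S_t$ by $S_t+\varepsilon E_{ab}$, which adds $2\varepsilon K_{ab}$ to the loss. For small $\varepsilon>0$, the minimum over the half-ball $K_{ab}\ge0$ remains below the values on the boundary of that half-ball. It also strictly exceeds the minimum over the other half. Hence this half-ball contains a spurious valley. ■
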